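# Detecting Exchangeable Factors in Factor Graphs by Sorting Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted probabilistic inference relies on knowing which factors of a model are exchangeable, that is, equal up to the order of their arguments. Luttermann, Machemer, and Gehrke (2024) show that $O(d)$ table comparisons decide this question for two factors, where $d$ is the smaller of their degrees of freedom. In this paper, we give a simpler proof that needs no auxiliary results. We sort the rows of one bucket by potential and then sort the argument columns. The first sort has $d$ outcomes and the second has one, so $d$ comparisons suffice. As each factor is sorted on its own, the proof also yields a canonical form for factors.

## 1 Introduction

A factor graph describes a probability distribution as a product of tables, called factors. If many factors encode the same function, lifted inference can compute with one of them on behalf of all. Such factors may list their arguments in different orders, and recognising them by exhaustive search takes up to $n!$ table comparisons for $n$ arguments. We study why far fewer comparisons suffice when a table has few repeated values.

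Lifted variable elimination goes back to Poole (2003). To build its input from a factor graph, Luttermann, Braun, Möller, and Gehrke (2024) filter pairs of factors using histograms of assignments, also called *buckets*, and then search through the permutations. Luttermann, Machemer, and Gehrke (2024), henceforth LMG, introduce the degree of freedom and the DEFT algorithm. Their main result, Theorem 3, is the bound of $O(d)$ table comparisons. Their proof, the only earlier one known to us, aligns the two factors using a necessary condition on multisets of potentials (their Proposition 2) and a characterisation by ordered multisets (their Theorem 2). Luttermann, Möller, and Gehrke (2024; 2026) apply buckets to scaled factors and to commutative factors.

We contribute a proof in which the two factors are never aligned. Each is sorted separately, and the results are compared. The idea of counting ties in a single bucket is due to LMG, and the other ingredients are familiar from isomorphism testing. Leon (1982) restricts attention to words of a fixed weight. Sorting columns lexicographically is a standard canonisation (see Sverdlov et al. 2026, Example 3.7). Trying all ways to break ties is common in graph canonisation (McKay 1981) and Boolean matching (Zhang et al. 2023). For Boolean functions, Luks (1999) decides equivalence under argument permutations in time $2^{O(n)}$ with permutation group algorithms. Our proof invokes none of these results.

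Section 2 fixes the definitions, and Section 3 contains the proof. Section 4 states the resulting algorithm and derives the canonical form.

## 2 Background

A *factor* $\phi(R_1,\dots,R_n)$ maps each assignment of its arguments to a positive real number, its *potential*. We identify $\phi$ with its table, which has one row per assignment, one column per argument, and a column of potentials. The order of the rows carries no meaning.

LMG state their theorem under the standing convention that all arguments have the same finite range $\mathcal V$. We adopt this convention until Section 3.2 and fix a total order on $\mathcal V$. Factors that differ in arity or range are rejected without any comparison.

**Definition 1 (Exchangeable Factors).** Two factors $\phi_1,\phi_2$ on $\mathcal V^n$ are *exchangeable* if permuting the argument columns of one table yields the other. Equivalently, some permutation $\pi$ satisfies
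$$\phi_1(r_1,\dots,r_n)=\phi_2(r_{\pi(1)},\dots,r_{\pi(n)})\quad\text{for all }(r_1,\dots,r_n)\in\mathcal V^n.$$
A *table comparison* tests whether two tables, with their columns in a given order, map every assignment to the same potential.

A bucket records how often each value occurs in an assignment. We identify it with the set of assignments that it represents.

**Definition 2 (Bucket).** A *bucket* $b\subseteq\mathcal V^n$ is the set of all rearrangements of one assignment.

**Definition 3 (Degree of Freedom, LMG).** If the distinct potentials of $\phi$ on $b$ occur $m_1,\dots,m_k$ times, let
$$\mathcal F_\phi(b)=m_1!\cdots m_k!.$$
The *degree of freedom* $\mathcal F(\phi)$ is the minimum of $\mathcal F_\phi(b)$ over all buckets with $|b|>1$. It is $1$ if there is no such bucket.

**Example 1.** The following Boolean factors are those of LMG's Figure 3, with numbers substituted for the potentials.

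| assignment | 111 | 110 | 101 | 100 | 011 | 010 | 001 | 000 |
|---|---|---|---|---|---|---|---|---|
| $\phi_1(R_1,R_2,R_3)$ | 1 | 2 | 3 | 4 | 5 | 6 | 6 | 7 |
| $\phi_2(R_4,R_5,R_6)$ | 1 | 3 | 5 | 6 | 2 | 4 | 6 | 7 |

Both take three distinct potentials on the bucket $\{110,101,011\}$, so $\mathcal F(\phi_1)=\mathcal F(\phi_2)=1$.

## 3 Detection of Exchangeable Factors Using Sorting

### 3.1 Sorted Forms

We first define the two sorts and illustrate them, and then prove the bound.

**Definition 4 (Sorted Form).** A *sorted form* of a factor with respect to a bucket $b$ is any table obtained as follows.

1. Sort the rows belonging to $b$ by potential, breaking ties arbitrarily.
2. Sort the argument columns of the whole table lexicographically by their entries in these rows, read in the order from Step 1.

**Example 2.** For the factors and the bucket of Example 1, Step 1 gives
$$
\begin{array}{ccc|c}
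R_1&R_2&R_3&\phi_1\\\hline
1&1&0&2\\
1&0&1&3\\
0&1&1&5
\end{array}
\qquad\qquad
\begin{array}{ccc|c}
R_4&R_5&R_6&\phi_2\\\hline
0&1&1&2\\
1&1&0&3\\
1&0&1&5
\end{array}
$$
Step 2 orders the columns as $R_3,R_2,R_1$ and $R_4,R_6,R_5$. In the layout of Example 1, both full tables now read $1,5,3,6,2,6,4,7$. Hence, the factors are exchangeable.

**Theorem 1 (LMG, Theorem 3).** *Whether two factors $\phi_1,\phi_2$ on $\mathcal V^n$ are exchangeable can be decided with at most $d=\min\{\mathcal F(\phi_1),\mathcal F(\phi_2)\}$ table comparisons.*

*Proof.* If all buckets are singletons, permuting columns changes nothing and one comparison suffices. Otherwise, take a bucket $b$ with $|b|>1$ at which $d$ is attained, say $\mathcal F_{\phi_2}(b)=d$. We compare one sorted form of $\phi_1$ with all sorted forms of $\phi_2$, taken with respect to $b$.

*There are at most $d$ comparisons.* For $\phi_2$, Step 1 has exactly $d$ outcomes, since $m$ tied rows can be ordered in $m!$ ways. Step 2 has no ties: as $|b|>1$, an assignment in $b$ contains two different values, and some rearrangement of it puts them into any two given columns.

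*The answer is correct.* Sorting only rearranges a table, so a match implies that the factors are exchangeable. Conversely, permuting the columns of a table leaves each row in its bucket and with its potential. Such a permutation therefore does not affect the choices in Step 1, and Step 2 erases it. Thus, exchangeable factors have the same sorted forms, and a match is found. ∎

The count in Step 1 is the part shared with the original proof. Both auxiliary results of LMG are gone, as are their separate cases for unequal degrees of freedom and unequal multisets of potentials.

The absence of ties in Step 2 also supplies a point that the original proof leaves implicit. The number $d$ counts orders of *rows*, whereas each table comparison tests an order of *columns*. To pass from one to the other, an order of rows must determine the order of columns.

### 3.2 Multiple Ranges and Scaled Potentials

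Although Theorem 1 does not require it, the same proof handles arguments with different ranges. Group the arguments into blocks of equal range, in the same way for both factors. If this is impossible, the factors are not exchangeable. Otherwise, only permutations within blocks are relevant. For any set $X$ of assignments, define $\mathcal F_\phi(X)$ as in Definition 3.

**Corollary 1.** *Let $X$ be closed under permutations within blocks, and let any two columns of the same block differ in some row of $X$. Then $\min\{\mathcal F_{\phi_1}(X),\mathcal F_{\phi_2}(X)\}$ table comparisons decide exchangeability.*

*Proof.* Repeat the proof of Theorem 1 with $X$ in place of $b$, sorting the columns within each block. By the first assumption, permuting columns does not change which rows belong to $X$. By the second, Step 2 has no ties. ∎

For instance, $X$ may be a product of one bucket per block, where each block with several arguments contributes a bucket with several elements. The next example shows that merely requiring $|X|>1$ would not be enough for this argument.

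**Example 3.** Consider $k$ Boolean and two ternary arguments. Let $X$ contain the two assignments in which all Boolean arguments are $1$ and the ternary arguments are $(0,1)$ or $(1,0)$. If their potentials differ, then $\mathcal F_\phi(X)=1$. Yet all $k!$ orders of the Boolean arguments look the same on $X$.

Multiplying all potentials by a positive scalar affects neither sort. Consequently, Theorem 1 and Corollary 1 also hold for exchangeability up to scale (Luttermann, Möller, and Gehrke 2024), if a table comparison tests for proportionality.

## 4 The Sorting Algorithm

Algorithm 1 spells out the procedure from the proof of Theorem 1.

> **Algorithm 1: Exchangeability by Sorting**
>
> **Input:** Factors $\phi_1,\phi_2$ on $\mathcal V^n$.
> **Output:** Whether they are exchangeable.
>
> 1. If all buckets are singletons, return whether $\phi_1=\phi_2$.
> 2. Choose $i$ and $b$ with $|b|>1$ to minimise $\mathcal F_{\phi_i}(b)$. Rename the factors so that $i=2$.
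> 3. Compute one sorted form $T$ of $\phi_1$ with respect to $b$.
> 4. For each way of sorting $b$ by $\phi_2$, sort the columns of $\phi_2$ and return true if the result equals $T$.
> 5. Return false.

No search over permutations is concealed outside the table comparisons. Let $N=|\mathcal V|^n$ be the number of rows. Sorting each table once by bucket and potential reveals all multiplicities needed in line 2. Afterwards, at most $d+1$ sorted forms are built. Each requires moving to the next order of tied rows, sorting $n$ columns of length at most $N$, and rewriting the table. This takes $O(Nn\log n)$ elementary operations per form.

Since a sorted form depends on one factor only, we can also avoid testing factors in pairs. Fix an order of the buckets and an order of the assignments. For a factor $\phi$, take the first bucket with $|b|>1$ that attains $\mathcal F(\phi)$. Let $\phi^*$ be the sorted form with respect to $b$ whose list of potentials is lexicographically smallest. If all buckets are singletons, let $\phi^*=\phi$.

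**Corollary 2.** *Factors $\phi_1,\phi_2$ on $\mathcal V^n$ are exchangeable if and only if $\phi_1^*=\phi_2^*$. Hence, $m$ such factors can be partitioned into classes of exchangeable factors with $\sum_{i=1}^m\mathcal F(\phi_i)+O(m\log m)$ lexicographic table comparisons.*

*Proof.* Exchangeable factors have the same multiplicities in every bucket, so they select the same bucket. By the proof of Theorem 1, they then have the same sorted forms. Conversely, every $\phi$ is exchangeable with $\phi^*$. Finding $\phi_i^*$ takes fewer than $\mathcal F(\phi_i)$ comparisons, and sorting the $m$ resulting tables brings equal ones together. ∎

## 5 Conclusion

We prove the bound of Luttermann, Machemer, and Gehrke directly from the definitions. The degree of freedom of a bucket is the number of ways to sort its rows, and each of them leaves exactly one way to sort the columns. The same two sorts give an explicit algorithm and a canonical form for grouping many factors at once.
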